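\documentclass[hidelinks]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\pci}{p^{CI}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\one}{\mathbf{1}}

\title{Mimic, Pad and Classify: A Counterexample and a Short Proof\\ for Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mimic and Classify test of Sen, Shanmugam, Asnani, Rahimzamani and Kannan trains two classifiers to tell samples of $p(x,y,z)$ from samples of $p(x,z)q(y|z)$. One classifier sees $x$ and the other does not. Their main theorem asserts that, whenever $q(y|z)$ covers the support of $p(y|z)$, the two Bayes errors coincide exactly when $X$ and $Y$ are independent given $Z$. We show that \textbf{this theorem is false as stated}, already for a positive polynomial density on a box and a uniform $q$. We then prove that it becomes true, with the same support hypothesis and the same zero-one loss, once a single noise coordinate is appended to $y$. The proof rests on one elementary integral and one algebraic identity. It gives both implications together, uses no couplings, and extends to general measures. We also determine exactly which dependent distributions the original test misses.
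\end{abstract}

\section{Introduction}

Conditional independence (CI) tests are a basic tool of causal discovery and graphical modelling. From i.i.d.\ samples of a density $p(x,y,z)$, one must decide between
\[
\Hn:\ p=\pci \ \text{ a.e.},\qquad\text{where }\ \pci(x,y,z)=p(y,z)\,p(x|z),
\]
and its negation $\mathcal H_1$. Samples of $\pci$ are usually unavailable. Sen et al.\ \cite{mimic} replace them by samples of a \emph{mimic} $p(x,z)q(y|z)$, where $q$ may be a crude model of $p(y|z)$. The guarantee they state has three attractive features:

\medskip
\textbf{(F1) Support Only:} The mimic must cover the support, but need not be accurate.

\textbf{(F2) Plain Classification:} The statistic is a difference of two zero-one errors, with balanced labels.

\textbf{(F3) General Measures:} The variables may be discrete, continuous or mixed.

\medskip
Our aim is a guarantee with all three features and as short a proof as possible.

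\subsection{Prior Art}

The classifier test of \cite{ccit} approximates $\pci$ by a nearest-neighbor bootstrap. The test of \cite{mimic} tolerates an inaccurate mimic by subtracting the error of a second classifier that ignores $x$. Its analysis passes through total variation distance, a restricted family of couplings, and densities of those couplings on the diagonal.

Two correct results come close. Mukherjee, Asnani and Kannan \cite[Lemma 2]{ccmi} observe that the same subtraction, done with Kullback--Leibler divergences, returns the conditional mutual information. This needs the subtracted divergence to be finite, which (F1) does not ensure. They note that the identity fails for other divergences, and refer to \cite{mimic} for total variation. Dai, Shen and Pan \cite[Lemma 1]{dai} show that deleting features preserves the optimal cross-entropy exactly when those features are conditionally independent of the label. They also point out that misclassification error tests a different hypothesis. Related predictive characterizations appear in \cite{burkart}, and \cite{liese} treats the classical links between divergences, Bayes risks and sufficiency. Neither of the two results has feature (F2). This leaves the question: \textbf{\emph{can the difference of two ordinary classification errors detect every conditional dependence, given only a support condition?}}

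\subsection{Main Contributions}

The answer is no for the test as published, and yes after a small change. Thus we do not prove \cite[Theorem 1]{mimic} as printed. We refute it and prove a corrected version.

\medskip
\textbf{A Counterexample:} Theorem \ref{thm:counter} disproves the published statement. Section \ref{sec:original} locates the faulty step in its proof and describes all cases of failure. Section \ref{sec:mimics} shows that no fixed mimic avoids them.

\textbf{A Corrected Theorem with a Short Proof:} Section \ref{sec:approach} appends one noise coordinate to $y$. Theorem \ref{thm:main} then gives the full equivalence with (F1) and (F2). Its proof is in Sections \ref{sec:bayes} and \ref{sec:analysis}.

\textbf{General Measures:} Section \ref{sec:general} obtains (F3), under a weaker hypothesis than that of \cite[Theorem 5]{mimic}.

\medskip
Two ideas are borrowed. One is that a strictly proper loss detects every informative feature \cite{burkart,dai}. The other is that squared loss is an average of cost-weighted zero-one losses \cite{shuford,schervish,reid}. Our Lemma \ref{lem:pad} is a form of that representation (cf.\ \cite[Proposition 4.1]{tasche}), with the cost supplied as a feature. We have not found the refutation of \cite{mimic}, or this repair of its algorithm, in the literature.

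\section{Our Approach: Mimic, Pad and Classify}
\label{sec:approach}

Until Section \ref{sec:general}, the variables are Euclidean vectors with Lebesgue densities. Fix a conditional density $q(y|z)$ and write
\[
a(y,z)=p(y,z),\qquad b(y,z)=p(z)q(y|z),\qquad m(x,y,z)=b(y,z)\,p(x|z).
\]
So $m$ is the mimic density, and $\pci=a\,p(x|z)$. The support condition of \cite{mimic} is
\begin{equation}\tag{S}\label{eq:S}
q(y|z)>0\quad\text{whenever}\quad p(y,z)>0.
\end{equation}
At the population level, the procedure is as follows. Only step b) is new.

\medskip
a) \textbf{Mimic and Label:} Toss a fair coin $L$. Draw $(X,Y,Z)$ from $p$ if $L=1$, and from $m$ if $L=0$.

b) \textbf{Pad:} With fresh randomness, draw $U\in(0,1)$ with density $2u$ if $L=1$, and with density $2(1-u)$ if $L=0$. (Take the larger or the smaller of two independent uniform variables.)

c) \textbf{Classify Twice:} Predict $L$ from $(Y,U,Z)$, and then from $(X,Y,U,Z)$.

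d) \textbf{Compare:} Reject $\Hn$ if the first error exceeds the second by more than a threshold.

\medskip
\textbf{Note:} These are the two classification problems of \cite[Algorithm 1]{mimic}, with $(Y,U)$ in place of $Y$ and with the mimic $2(1-u)q(y|z)$. In the real data $U$ is independent of $(X,Y,Z)$, so padding preserves both $\Hn$ and $\mathcal H_1$. It also preserves \eqref{eq:S}.

\section{Theoretical Results with Bayes Optimal Classifiers}

For a feature vector $S$, let $e^*(S)=\min_f\Pr(f(S)\ne L)$ be the Bayes error. It is attained by predicting the more probable label given $S$. The original and padded gaps are
\[
\Delta=e^*(Y,Z)-e^*(X,Y,Z),\qquad
\Delta^+=e^*(Y,U,Z)-e^*(X,Y,U,Z).
\]
Both are nonnegative. In this notation the published statement reads as follows.\footnote{The formula in \cite[Theorem 1]{mimic} interchanges the names of the two test sets. Algorithm 1 and the first equality of Theorem 2 there identify the intended quantity as $\Delta$.}

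\begin{claim}[{\cite[Theorem 1]{mimic}}]
Under \eqref{eq:S}, $\Delta=0$ if and only if $\Hn$ holds.
\end{claim}

\begin{theorem}\label{thm:counter}
The Claim is false. For $0<\theta<1$, let
\[
p(x,y,z)=\frac{1+\theta xy}{2},\qquad q(y|z)=\frac12,\qquad x,z\in[0,1],\quad y\in[-1,1].
\]
Then \eqref{eq:S} holds and $\Hn$ fails, but $\Delta=0$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:S} is clear. Since $p(x,z)=1$, we have $\pci=(1+\theta y/2)/2$, so $\Hn$ fails. Also $m=1/2$, so $p-m=\theta xy/2$ has the sign of $y$ almost everywhere. Hence $\one_{\{y>0\}}$ is a Bayes classifier for $(X,Y,Z)$. It does not use $x$, so $\Delta=0$.
\end{proof}

Our main theorem is the corrected statement.

\begin{theorem}\label{thm:main}
Under \eqref{eq:S}, $\Delta^+=0$ if and only if $\Hn$ holds.
\end{theorem}

\textbf{Remark:} Without padding, $x$ helps only if it can move the posterior probability of $L=1$ across $1/2$. With padding, the threshold becomes $1-U$, which ranges over all of $(0,1)$.

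\subsection{Bayes Error after Padding}
\label{sec:bayes}

\begin{lemma}\label{lem:pad}
Let $S$ be $(Y,Z)$ or $(X,Y,Z)$, and let $\eta=\Pr(L=1|S)$. Then $e^*(S,U)=\EE[\eta(1-\eta)]$.
\end{lemma}

\begin{proof}
Given $S$, the pair $(U,L)$ has density $2u\eta$ at $L=1$ and $2(1-u)(1-\eta)$ at $L=0$. The conditional Bayes error is the integral of the smaller one, namely
\[
\int_0^{1-\eta}2u\eta\,du+\int_{1-\eta}^1 2(1-u)(1-\eta)\,du
=\eta(1-\eta)^2+(1-\eta)\eta^2=\eta(1-\eta).\qedhere
\]
\end{proof}

\subsection{Analysis of the Padded Test}
\label{sec:analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With the convention $0/0=0$, the two posteriors are
\[
\eta_1=\Pr(L=1|Y,Z)=\frac{a}{a+b},\qquad
\eta_2=\Pr(L=1|X,Y,Z)=\frac{p}{p+m}.
\]
Since $\eta_1=\EE[\eta_2|Y,Z]$, Lemma \ref{lem:pad} gives
\begin{equation}\label{eq:var}
\Delta^+=\EE[\eta_2^2]-\EE[\eta_1^2]=\EE[(\eta_2-\eta_1)^2].
\end{equation}
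Multiplying $\eta_1b=(1-\eta_1)a$ by $p(x|z)$ gives $\eta_1m=(1-\eta_1)\pci$. Therefore
\begin{equation}\label{eq:key}
(p+m)(\eta_2-\eta_1)=p-\eta_1p-\eta_1m=(1-\eta_1)(p-\pci).
\end{equation}
The features have density $(p+m)/2$, so by \eqref{eq:var} the left side of \eqref{eq:key} vanishes a.e.\ exactly when $\Delta^+=0$. By \eqref{eq:S} we have $\eta_1<1$ a.e., so the right side vanishes a.e.\ exactly when $\Hn$ holds.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\subsection{Analysis of the Original Test}
\label{sec:original}

Write $\TV(f,g)=\frac12\int|f-g|=1-\int\min(f,g)$ for probability densities $f,g$, and put
\[
\epsilon(y,z)=\int\min\bigl(p(x|y,z),p(x|z)\bigr)\,dx,\qquad
B=\int\min(a,b)\,(1-\epsilon)\,dy\,dz.
\]
In \cite{mimic} the Claim is deduced from the inequality $2\Delta\ge B$, which is Theorem 2 there. In fact the reverse inequality holds, and a quadratic lower bound holds after padding. The proof is in Appendix \ref{app:gap}.

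\begin{theorem}\label{thm:gap}
Let $q$ be any conditional density. Put $\delta=\TV(p,\pci)$, $\rho=\TV(a,b)$ and
$A_\pm(y,z)=\int\max\bigl(\pm(p-m),0\bigr)\,dx$.
\begin{enumerate}
\item[(i)] $2\Delta=\int\min(A_+,A_-)\,dy\,dz$. Thus $\Delta=0$ if and only if, for almost every $(y,z)$, the function $x\mapsto(p-m)(x,y,z)$ is a.e.\ nonnegative or a.e.\ nonpositive.
\item[(ii)] $\delta-2\rho\le2\Delta\le B\le\delta$. The coefficient of $\rho$ cannot be lowered.
\item[(iii)] $\Delta^+\ge B^2/4$. The exponent cannot be lowered, whatever the positive constant.
\end{enumerate}
\end{theorem}

\textbf{What survives:} Under $\Hn$ we have $p-m=(a-b)p(x|z)$, so $\Delta=0$ by (i). By (ii), the maximum of $2\Delta$ over $q$ is $\delta$, attained at $q(y|z)=p(y|z)$. These are Theorem 4 and Corollary 2 of \cite{mimic}. Moreover, $\Delta>0$ whenever the mimic is accurate enough that $\rho<\delta/2$.

\textbf{What fails:} The example of Theorem \ref{thm:counter} also contradicts Theorems 2, 3 and 5 and Corollary 3 of \cite{mimic}. The error is in step (c) of Appendix D there. That step conditions a coupling of $p$ and $m$ on the agreement of the two $(y,z)$ coordinates, and treats the result as a coupling of $p(x|y,z)$ and $p(x|z)$. But this conditioning can change the laws of the $x$ coordinates. In our example, a maximal coupling produces either two equal points or two points whose $y$ coordinates have opposite signs. Agreement of $(y,z)$ then forces agreement of $x$, although $\epsilon<1$ a.e.

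\subsection{General Measures}
\label{sec:general}

Let $X,Y,Z$ take values in standard Borel spaces, with joint law $P$. Let $K(dx|z)$ be the conditional law of $X$ given $Z$ under $P$. The mimic has law $Q=K(dx|z)\,Q_{YZ}(dy,dz)$. The hypothesis $\Hn$ says that $P$ equals $P^{CI}=K(dx|z)\,P_{YZ}(dy,dz)$.

\begin{theorem}\label{thm:general}
If $P_{YZ}\ll Q_{YZ}$, then $\Delta^+=0$ if and only if $\Hn$ holds.
\end{theorem}

\begin{proof}
The posteriors are now $\eta_1=dP_{YZ}/d(P_{YZ}+Q_{YZ})$ and $\eta_2=dP/d(P+Q)$. Lemma \ref{lem:pad} and \eqref{eq:var} are unchanged. Attaching $K$ to both sides of $\eta_1\,dQ_{YZ}=(1-\eta_1)\,dP_{YZ}$ gives $\eta_1\,dQ=(1-\eta_1)\,dP^{CI}$. Hence
\[
(\eta_2-\eta_1)\,d(P+Q)=(1-\eta_1)\,d(P-P^{CI}).
\]
The left side is zero exactly when $\Delta^+=0$. The set $\{\eta_1=1\}$ is null for $Q_{YZ}$, hence for $P_{YZ}$, hence for both $P$ and $P^{CI}$. So the right side is zero exactly when $P=P^{CI}$.
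\end{proof}

\textbf{Remark:} The hypothesis of \cite[Theorem 5]{mimic} is that $P_{YZ}$ and $Q_{YZ}$ are mutually absolutely continuous. Only one direction is needed here.

\subsection{Finite Samples}

Fix $q$ and two padded classifiers, the first ignoring $x$. Let their errors exceed the respective Bayes errors by $r_1,r_2\ge0$. Let $T$ be the first empirical error minus the second, on $n$ fresh i.i.d.\ labelled samples. Then $T$ is an average of independent variables in $[-1,1]$, with mean $\Delta^++r_1-r_2$. By Hoeffding's inequality \cite{hoeffding}, such an average deviates from its mean by at least $t>0$ in a given direction with probability at most $e^{-nt^2/2}$. Under the hypothesis of Theorem \ref{thm:main} or \ref{thm:general}, this yields
\[
\Pr(T\ge r_1+t)\le e^{-nt^2/2}\ \text{ under }\Hn,\qquad
\Pr(T\le\Delta^+-r_2-t)\le e^{-nt^2/2}\ \text{ under }\mathcal H_1.
\]

\textbf{Note:} Turning this into a $p$-value requires a bound on $r_1$. Some further assumption is unavoidable: over all densities, no CI test is consistent against every alternative while controlling its level, uniformly \cite{shah} or even pointwise \cite{sutherland}.

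\section{Candidate \texttt{MIMIC} Functions without Padding}
\label{sec:mimics}

The failure in Theorem \ref{thm:counter} is not special to the uniform mimic. Fix densities $p(z)$ and $q(y|z)$ and a number $0<\theta<1$. Choose a measurable $h(y,z)$ with $|h|\le1$ and $\int h(y,z)q(y|z)\,dy=0$ for all $z$, such that $bh$ is not a.e.\ zero. Set
\begin{equation}\label{eq:family}
p(x,y,z)=b(y,z)\bigl(1+\theta x\,h(y,z)\bigr),\qquad x\in[0,1].
\end{equation}
This is a density with $p(x,z)=p(z)$, and \eqref{eq:S} holds. We have $p-\pci=\theta(x-\frac12)bh$, so $\Hn$ fails. We also have $p-m=\theta x\,bh$, so $\Delta=0$ by Theorem \ref{thm:gap}(i).

\medskip
\textbf{Any Fixed Mimic:} A suitable $h$ always exists. Let $\varphi(y)=1/(1+e^{-y_1})$, where $y_1$ is the first coordinate of $y$, and take $h(y,z)=\varphi(y)-\int\varphi(y')q(y'|z)\,dy'$.

\textbf{The Regression Mimic:} Fitting $q$ to the data need not help. The method MIMIFY-REG of \cite{mimic} adds centered noise to an estimate of $\EE[Y|Z]$. The noise is a fixed mixture of Gaussian and Laplace laws, scaled to the residual variance. Let $y$ be scalar, let $k$ be this noise density at variance one, and take $q(y|z)=k(y)$. The equations
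\[
\int y^jh(y)k(y)\,dy=0,\qquad j=0,1,2,
\]
have a nonzero solution $h$ in the span of the indicators of four disjoint unit intervals. Scale it so that $|h|\le1$. Under \eqref{eq:family} we then have $\EE[Y|Z]=0$ and $\EE[Y^2]=1$. So a perfect regression fit returns exactly this $q$, and $\Delta=0$ although $\Hn$ fails.

\section{Conclusion and Future Work}

Support coverage alone does not make the original Mimic and Classify gap characterize conditional independence. It does so after one noise coordinate is appended, by the identities \eqref{eq:var} and \eqref{eq:key}. These results concern the theoretical guarantee, and do not contradict the experiments reported in \cite{mimic}. We have run no experiments. Since the padded gap can be quadratically small, it would be useful to learn how the noise should be chosen for power in finite samples.

\appendix
\section{The Two Gaps: Proof of Theorem \ref{thm:gap}}
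\label{app:gap}

We use throughout that $a(1-\epsilon)=\frac12\int|p-\pci|\,dx$, which follows from $p=a\,p(x|y,z)$ and $\pci=a\,p(x|z)$.

\subsection{Proof of (i)}

Put $c(y,z)=\int\min(p,m)\,dx$. The two unpadded Bayes errors are $\frac12\int\min(a,b)$ and $\frac12\int c$. Since $a=c+A_+$ and $b=c+A_-$,
\[
2\Delta=\int\bigl(\min(a,b)-c\bigr)\,dy\,dz=\int\min(A_+,A_-)\,dy\,dz.
\]
This vanishes exactly when, at almost every $(y,z)$, one of $A_+$ and $A_-$ is zero. \qed

\subsection{Proof of (ii)}

Pointwise, $\min(p,m)\ge\min(a,b)\min\bigl(p(x|y,z),p(x|z)\bigr)$. So $c\ge\min(a,b)\,\epsilon$, and
\[
2\Delta\le B\le\int a(1-\epsilon)\,dy\,dz=\delta.
\]
Next, $\pci-m=(a-b)p(x|z)$ gives $\TV(\pci,m)=\rho$. By the triangle inequality,
\[
2\Delta=\TV(p,m)-\rho\ge\delta-2\rho.
\]
For sharpness, take the box and the mimic of Theorem \ref{thm:counter}, with $p=(1+\theta y\one_{\{x<s\}})/2$ and $0<s<1$. Then $\Delta=0$ by (i), while $\rho=\theta s/4$ and $\delta=\theta s(1-s)/2$. Hence $\delta/\rho\to2$ as $s\to0$. \qed

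\subsection{Proof of (iii)}

The identities \eqref{eq:var} and \eqref{eq:key} do not use \eqref{eq:S}. With the Cauchy--Schwarz inequality they give
\[
\sqrt{\Delta^+}\ge\EE|\eta_2-\eta_1|
=\frac12\int(1-\eta_1)\,|p-\pci|
=\int\frac{ab}{a+b}\,(1-\epsilon)\,dy\,dz\ge\frac B2.
\]
For sharpness, take the example of Theorem \ref{thm:counter}. There $p-\pci=\theta y(x-\frac12)/2$, so $\delta=\theta/16$. Since $\min(a,b)\ge\frac23a$, we get $B\ge\theta/24$. Since $p+m\ge\frac12$ on the box, \eqref{eq:var} and \eqref{eq:key} give
\[
\Delta^+=\frac12\int\frac{(1-\eta_1)^2(p-\pci)^2}{p+m}\le\int(p-\pci)^2=\frac{\theta^2}{72}.
\]
Letting $\theta\to0$ rules out every bound $\Delta^+\ge CB^\gamma$ with $C>0$ and $0<\gamma<2$. \qed

\end{document}
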